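# Coordinatewise Gaussianization: An Elementary Proof of Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The normal score transformation replaces each observation by a normal quantile determined by its rank. Mai, He, and Zou (2023) proved an exponential bound for its average error, which gives uniform consistency over $p$ variables when $\log p=o(n/\log n)$. We give a short, self-contained proof of their theorem. The tail probabilities of a normal order statistic are bounded by a probit likelihood ratio, and that likelihood is maximized exactly at the corresponding normal score. A bound on one second derivative and Jensen's inequality complete the argument. No truncation, separate estimate of the bias, or concentration-of-measure theorem is needed. The resulting bound is $3\exp\{-n\epsilon^2/(16\pi)\}$ for every $\epsilon>0$, which is stronger than the original one. The same proof covers the Winsorized estimator.

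**KEYWORDS:** Gaussianization; Normal score transformation; Order statistics; Probit likelihood; Sub-Gaussian tails.

## 1. Introduction

Many statistical procedures work best on normal variables, so data are often transformed toward normality one coordinate at a time. Let $\mathbf X=(X_1,\dots,X_p)$ have continuous marginal distribution functions $F_1,\dots,F_p$, and let $\Phi$ be the standard normal distribution function. The ideal transformation is $T_j=\Phi^{-1}\circ F_j$, for which $T_j(X_j)\sim N(0,1)$. Suppose that we observe $n\ge2$ independent copies $\mathbf X^1,\dots,\mathbf X^n$ of $\mathbf X$, with marginal empirical distribution functions $\widehat F_j$. Two estimators of $T_j$ are in common use:

- The normal score (NS) estimator:
$$\widehat T_j^{(ns)}(x)=\Phi^{-1}\Big(\frac{n}{n+1}\widehat F_j(x)\Big).$$
- The Winsorized estimator at level $1/n$:
$$\widehat T_j^{(w)}(x)=\Phi^{-1}\Big(\min\Big\{\max\Big\{\widehat F_j(x),\frac1n\Big\},\,1-\frac1n\Big\}\Big).$$

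We measure the error of an estimator $\widehat T_j$ by

$$D(\widehat T_j)=\frac1n\sum_{i=1}^n\big|\widehat T_j(X_j^i)-T_j(X_j^i)\big|.$$

The main result of Mai, He, and Zou (2023, Theorem 1) states that there are universal constants $M,C_1,C_2>0$ such that

$$\Pr\big\{D(\widehat T_j^{(ns)})\ge\epsilon\big\}\le C_1\exp\Big(-C_2\frac{n\epsilon^2}{\log n}\Big)\qquad\text{whenever }\epsilon>M\frac{\log n}{\sqrt n},\tag{1}$$

and that the maximum over $j$ satisfies the same bound multiplied by $p$. The result underlies their analysis of Gaussian copula models, nearest shrunken centroids and distance correlation screening.

The difficulty in (1) is that $\Phi^{-1}$ magnifies the error of $\widehat F_j$ in the tails. Mai, He, and Zou (2023) truncate $T_j$ at $\pm\sqrt{2\log n}$, apply McDiarmid's inequality to the truncated error, and separately control the bias and the part removed by truncation. More recently, Zhao (2026, Lemma 3.1) bounded the Euclidean error of the scores after rescaling them to have mean square one. That proof combines Gaussian concentration for Lipschitz functions, a result of Bobkov and Ledoux (2019) on Gaussian empirical measures, and a comparison of the score grid with $N(0,1)$. After the rescaling is undone, it gives (1) without the $\log n$ in the exponent. It is the most direct earlier proof that we know.

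Our argument instead treats one order statistic at a time. Reducing an order statistic to a binomial tail is classical; Barvinok (2005), for example, combined this reduction with Chernoff's inequality. Boucheron and Thomas (2012) obtained variance and Bernstein-type bounds for Gaussian order statistics by the entropy method. The result closest to our key lemma is Lemma 1 of Minasyan and Zhivotovskiy (2023). It gives sub-Gaussian tails for ranks between $n/4$ and $3n/4$, with separate arguments for small and large deviations.

This article makes two contributions.

- We prove (1) from calculus, the binomial formula, and the inequalities of Jensen and Markov. A single estimate covers all ranks and all sizes of deviation, and it is already centered at the normal score.
- We obtain explicit constants, with no logarithmic factor and no restriction on $\epsilon$. The same estimate applies to the Winsorized estimator and to the usual variants of the normal scores.

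Section 2 states the results and compares the proofs, and Section 3 discusses the limits of the method. Complete proofs follow in the Supplementary Materials, where Section S.1 contains everything needed for (1).

## 2. Uniform Convergence Rates

### 2.1. The Normal Score Transformation

We assume only that each $F_j$ is continuous. The dependence among the coordinates is arbitrary.

**Theorem 1.** *For every $\epsilon>0$ and each $j=1,\dots,p$,*

$$\Pr\big\{D(\widehat T_j^{(ns)})\ge\epsilon\big\}\le3\exp\Big(-\frac{n\epsilon^2}{16\pi}\Big).\tag{2}$$

*Hence*

$$\Pr\Big\{\max_{j}D(\widehat T_j^{(ns)})\ge\epsilon\Big\}\le3p\exp\Big(-\frac{n\epsilon^2}{16\pi}\Big).\tag{3}$$

Since $2\log n>1$, Theorem 1 contains (1) with $C_1=3$, $C_2=1/(32\pi)$ and any $M>0$.

*Sketch of proof.* The error equals $n^{-1}\sum_r|Z_{(r)}-q_r|$, where the $Z_{(r)}$ are standard normal order statistics and $q_r=\Phi^{-1}\{r/(n+1)\}$. The score $q_r$ maximizes the probit likelihood $L(x)=\Phi(x)^r\Phi(-x)^{n+1-r}$, and the binomial formula gives

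$$\Pr(Z_{(r)}\le x)\le L(x)/L(q_r),\qquad x\le q_r.$$

The second derivative of $-\log L$ is at least $2k_r/\pi$, where $k_r=\min(r,n+1-r)$. By this bound and symmetry, $Z_{(r)}-q_r$ is sub-Gaussian on the scale $k_r^{-1/2}$. These scales average to $O(n^{-1/2})$, so Jensen's inequality gives (2). The full proof is in Section S.1. □

The following asymptotic statement is immediate from (3).

**Corollary 1.** *We have $\max_jD(\widehat T_j^{(ns)})=O_P\big(\sqrt{\log(2p)/n}\big)$. In particular, this maximum is $o_P(1)$ if $n\to\infty$ and $\log p=o(n)$.*

**Remark 1.** The order $n\epsilon^2$ of the exponent is optimal. The scores sum to zero, so the error is at least $|n^{-1}\sum_rZ_{(r)}|$, and the probability in (2) is at least $2\Phi(-\sqrt n\,\epsilon)$. We do not claim the range $\log p=o(n)$ as new, because it also follows from Zhao (2026).

**Remark 2.** Both earlier proofs regard the error as a function of $n$ variables. They invoke a general theorem to concentrate it around its expectation, and must then bound that expectation. One could shorten Zhao's route for the present purpose by applying Gaussian concentration directly to $D(\widehat T_j^{(ns)})$. This would still require the concentration theorem, a bound on the expected Wasserstein distance between the empirical measure and $N(0,1)$, and a comparison with the score grid. Our proof needs none of the three. It also makes no use of the joint distribution of the order statistics.

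### 2.2. The Winsorized Estimator

Along with the Winsorized estimator, we consider the family

$$\widehat T_j^{\,c}(x)=\Phi^{-1}\Big(\frac{n\widehat F_j(x)-c}{n+1-2c}\Big),\qquad0\le c\le\frac12,$$

evaluated at the sample points. It includes the choices $c=0,1/3,3/8,1/2$ listed in Remark 1 of Mai, He, and Zou (2023).

**Theorem 2.** *Let $\widehat T_j$ be $\widehat T_j^{(w)}$, or $\widehat T_j^{\,c}$ with $0\le c\le1/2$. For every $\epsilon>0$ and each $j=1,\dots,p$,*

$$\Pr\big\{D(\widehat T_j)\ge\epsilon\big\}\le3\exp\Big(-\frac{n\epsilon^2}{32\pi}\Big).\tag{4}$$

*The maximum over $j$ satisfies the same bound multiplied by $p$.*

**Remark 3.** This contains Theorem 2 of Mai, He, and Zou (2023), who treat the Winsorized estimator by comparing it with the NS estimator. Here it is enough to change the two exponents in the likelihood $L$.

## 3. Discussion

The uniform convergence of coordinatewise Gaussianization follows from a one-dimensional fact: each normal score maximizes a strongly log-concave likelihood that controls the tails of its order statistic. The curvature bound is weakest at the extreme ranks. There are too few such ranks to affect the order of the average error, which is why no truncation is needed.

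We have not optimized the constants. Our estimate is also not sharp for an individual extreme rank. It gives the sample maximum a scale of order one, whereas its standard deviation is of order $(\log n)^{-1/2}$. This does not affect the rate in Theorem 1, but it means that we do not recover the sharp $\log\log n$ term in Zhao's (2026) bound for the stronger Euclidean error.

## Supplementary Materials

### S.1. Proof of Theorem 1

The first lemma is a known inequality, which follows from Sampford's (1953) results on the normal hazard rate. We prove it directly by the classical device of squaring a Gaussian integral.

**Lemma 1.** *Let $g=-\log\Phi$. Then $g''(x)>0$ for all $x$, and $g''(x)\ge2/\pi$ for $x\le0$.*

*Proof.* Let $\phi=\Phi'$. Since $\Phi(x)=\int_0^\infty\phi(x-s)\,ds$, we have

$$m(x):=\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{xs-s^2/2}\,ds.$$

Thus $g'=-1/m$ and $g''=m'/m^2>0$. For $s,t\ge0$ we have $s+t\ge\rho:=\sqrt{s^2+t^2}$. So for $x\le0$, polar coordinates give

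$$m(x)^2=\int_0^\infty\!\!\int_0^\infty e^{x(s+t)-(s^2+t^2)/2}\,ds\,dt\le\frac\pi2\int_0^\infty\rho\,e^{x\rho-\rho^2/2}\,d\rho=\frac\pi2\,m'(x).\qquad\square$$

The second lemma combines the tilting argument of Chernoff (1952) with a quantitative form of the familiar concavity of the probit log-likelihood (see Pratt 1981). Theorem 1 uses only the case $a=r$, $b=n+1-r$.

**Lemma 2.** *Let $Z_{(r)}$ be the $r$th smallest of $n$ independent $N(0,1)$ variables. Let $a\in[r-1,r]$ and $b\in[n-r,n-r+1]$ be positive, and put $q=\Phi^{-1}\{a/(a+b)\}$. Then*

$$\Pr(|Z_{(r)}-q|\ge t)\le2\exp\{-\min(a,b)\,t^2/\pi\},\qquad t\ge0.$$

*Proof.* The function $L(x)=\Phi(x)^a\Phi(-x)^b$ is maximized at $q$, because $u^a(1-u)^b$ is maximized at $u=a/(a+b)$. One of $x$ and $-x$ is nonpositive, so Lemma 1 gives

$$(-\log L)''(x)=a\,g''(x)+b\,g''(-x)\ge\frac2\pi\min(a,b).$$

Taylor's formula at $q$ therefore yields $L(q-t)/L(q)\le\exp\{-\min(a,b)\,t^2/\pi\}$.

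Put $\alpha=\Phi(q-t)/\Phi(q)\le1$ and $\beta=\Phi(t-q)/\Phi(-q)\ge1$. The event $Z_{(r)}\le q-t$ means that at least $r$ observations are at most $q-t$. Hence

$$\Pr(Z_{(r)}\le q-t)=\sum_{l=r}^n\binom nl\Phi(q)^l\,\Phi(-q)^{n-l}\,\alpha^l\beta^{n-l}\le\alpha^a\beta^b=\frac{L(q-t)}{L(q)},$$

since $l\ge a$ and $n-l\le b$ in every term, and the binomial probabilities sum to at most one. This bounds the lower tail. For the upper tail, change the sign of every observation. This replaces $(r,a,b,q)$ by $(n+1-r,b,a,-q)$ and preserves the hypotheses. □

What remains is the standard convexity argument behind the triangle inequality for the sub-Gaussian norm.

*Proof of Theorem 1.* Fix $j$ and write $D=D(\widehat T_j^{(ns)})$. The variables $Z_i=T_j(X_j^i)$ are independent $N(0,1)$. They are almost surely distinct and $T_j$ is nondecreasing, so they have the same ranks as the $X_j^i$. Thus, almost surely,

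$$D=\frac1n\sum_{r=1}^n|Z_{(r)}-q_r|,\qquad q_r=\Phi^{-1}\Big(\frac r{n+1}\Big).$$

Let $k_r=\min(r,n+1-r)$ and $W_r=\sqrt{k_r/\pi}\,|Z_{(r)}-q_r|$. Lemma 2 gives $\Pr(W_r\ge s)\le2e^{-s^2}$, so

$$Ee^{W_r^2/2}=1+\int_0^\infty se^{s^2/2}\Pr(W_r\ge s)\,ds\le3.$$

Now $D=\sum_rw_rW_r$ with $w_r=n^{-1}\sqrt{\pi/k_r}$. The $l$th smallest of $k_1,\dots,k_n$ is $\lceil l/2\rceil$, so

$$w:=\sum_{r=1}^nw_r\le\frac1n\sum_{l=1}^n\sqrt{\frac{2\pi}l}\le\sqrt{\frac{8\pi}n}.$$

By Markov's inequality and the convexity of $x\mapsto e^{x^2/2}$,

$$\Pr(D\ge\epsilon)\le e^{-\epsilon^2/(2w^2)}\,Ee^{(D/w)^2/2}\le e^{-\epsilon^2/(2w^2)}\sum_{r=1}^n\frac{w_r}w\,Ee^{W_r^2/2}\le3e^{-n\epsilon^2/(16\pi)}.$$

This is (2), and a union bound over $j$ gives (3). □

### S.2. Proof of Theorem 2

The observation of rank $r$ now receives the score $q_r=\Phi^{-1}\{a/(a+b)\}$, where

$$(a,b)=\begin{cases}(r,\ n-r)&\text{for }\widehat T_j^{(w)}\text{ and }r<n,\\ (n-1,\ 1)&\text{for }\widehat T_j^{(w)}\text{ and }r=n,\\ (r-c,\ n+1-r-c)&\text{for }\widehat T_j^{\,c}.\end{cases}$$

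In each case $(a,b)$ satisfies the hypotheses of Lemma 2, and $\min(a,b)\ge k_r/2$. The proof of Theorem 1 therefore applies to these scores with $k_r/2$ in place of $k_r$. The bound on $w$ becomes $\sqrt{16\pi/n}$, which gives (4). A union bound handles the maximum over $j$. □

## References

Barvinok, A. (2005), "Approximating Orthogonal Matrices by Permutation Matrices," arXiv:math/0510612.

Bobkov, S., and Ledoux, M. (2019), "One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances," *Memoirs of the American Mathematical Society*, 261, no. 1259.

Boucheron, S., and Thomas, M. (2012), "Concentration Inequalities for Order Statistics," *Electronic Communications in Probability*, 17, no. 51, 1–12.

Chernoff, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *Annals of Mathematical Statistics*, 23, 493–507.

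Mai, Q., He, D., and Zou, H. (2023), "Coordinatewise Gaussianization: Theories and Applications," *Journal of the American Statistical Association*, 118, 2329–2343. Published online in 2022, doi:10.1080/01621459.2022.2044825.

Minasyan, A., and Zhivotovskiy, N. (2023), "Statistically Optimal Robust Mean and Covariance Estimation for Anisotropic Gaussians," arXiv:2301.09024.

Pratt, J. W. (1981), "Concavity of the Log Likelihood," *Journal of the American Statistical Association*, 76, 103–106.

Sampford, M. R. (1953), "Some Inequalities on Mill's Ratio and Related Functions," *Annals of Mathematical Statistics*, 24, 130–132.

Zhao, T. (2026), "Restricted Eigenvalues and Max-Norm Bounds for Normal-Score Correlation Matrices," arXiv:2612.30003.
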